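# Fragmentation Versus Backtracking: A Tight Trade-off for Deterministic Focusing with Wide Beams

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that keeps only consistent concepts can answer an ambiguous negative example by fragmenting, or by guessing and later backtracking. This article determines the rate of exchange between the two. Consider conjunctive concepts over $k\ge2$ tree-structured features of height at most $h$. A deterministic learner holds at most $w$ consistent concepts, where $w\ge k$, specializes and fragments them at no charge, and may see any number of examples. Put $\kappa=k/\log w$. Up to an additive one, the optimal worst-case number of backtracks is $\Theta(\kappa^2\log(2h/\kappa))$ when $1\le\kappa\le h$, and tight bounds are given for all other $\kappa$ as well. On shallow trees, polynomial fragmentation improves on the trivial bound of $kh$ backtracks by only a constant factor. The dependence on $\kappa$ becomes linear if the learner may randomize against a fixed sequence, or if there are far fewer than $w$ negative examples.

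## Introduction

The candidate elimination (CE) algorithm [Mitchell, 1982] maintains the set $G$ of most general concepts that agree with the examples. When a negative example can be excluded in several ways, CE keeps them all. This is *fragmentation*, and it can make $G$ exponentially large [Haussler, 1988]. Focusing algorithms [Young and Plotkin, 1977; Bundy *et al.*, 1985] keep one specialization and *backtrack* when it fails. Between these extremes lie beam methods, which keep a bounded number of alternatives [Michalski, 1983].

The Incremental Non-Backtracking Focusing (INBF) algorithm [Smith and Rosenbloom, 1990] neither fragments nor backtracks. It postpones the ambiguous negatives, called *far misses*, on a wait-list. This suffices for convergence, but until then INBF's upper bound may cover known negative examples. To exclude them it falls back on fragmentation. Smith and Rosenbloom view backtracking and fragmentation as two forms of one difficulty, which raises a quantitative question. If the upper bound must exclude the far misses, and may fragment into $w$ concepts, how much backtracking remains?

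This article answers the question for deterministic learners, up to constant factors, for every tree height $h$ and every $w$ that is at least the number of features $k$. For deep trees and $k\le w\le2^k$, fragmentation reduces about $k^2\log h$ backtracks by a factor of order $\log^2w$, and no learner does better.

Earlier work covers the two ends of the scale. A learner that never backtracks must keep all of $G$, so Haussler's example forces exponential width. At the other end, these concepts are boxes with one fixed corner. Boxes can be learned with single-box hypotheses from $O(k^2\log h)$ counterexamples [Chen and Maass, 1994], and for large $h$ they require $\Omega(k^2\log h/\log k)$ [Auer, 1993]. These are the closest precedents for a quadratic law, but they charge for every counterexample. Here specialization is free, so a lower bound must allow a whole beam to adapt to the negatives. For wide beams the optimum is far below the $k\lfloor\log(h+1)\rfloor$ mistakes that any deterministic on-line learner can be forced to make. Another approach drops $G$ altogether and stores the negatives [Hirsh, 1992]. The learners considered here may store them too.

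The article first defines the model, then presents the algorithm and summarizes the bounds. The Trade-off Theorem is proved next. The final sections show why it needs determinism and many negative examples, and discuss its limitations. Logarithms written $\log$ have base 2.

## Fragmentation and Backtracking

We use the vector notation of [Smith and Rosenbloom, 1990]. The first positive example is the zero vector, and component $i$ of a concept or example records how far one must climb in tree $i$ to cover it. Concepts and examples are then vectors in $\{0,\dots,h\}^k$, and a concept $y$ covers an example $e$ exactly when $y\ge e$ in every component. All such vectors occur for complete binary trees of height $h$. Shorter trees only restrict the examples, and components that exceed a tree's height can be read as ANY.

A sequence of labeled examples is *consistent* if some target concept $C$ covers all of its positives and none of its negatives. The componentwise maximum of the positives seen so far is called `lower`.

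**Definition 1.** *A learner of width $w$ assigns to each consistent sequence a set $G$ of between 1 and $w$ concepts, each consistent with that sequence. Initially $G=\{(h,\dots,h)\}$. The learner **backtracks** on an example if some member of the new $G$ lies below no member of the old $G$. Let $B(k,h,w)$ be the minimum, over learners of width $w$, of the maximum number of backtracks on a consistent sequence.*

Here "below" includes equality. Pruning, specializing and fragmenting are therefore free, and a learner may discard some members to make room for fragments of others. A backtrack costs one unit even if it replaces all of $G$. Time and auxiliary memory are unlimited.

The learner that keeps only `lower` shows that $B(k,h,w)\le kh$.

## The Algorithm

The Weighted Beam Focusing (WBF) algorithm spreads its concepts above `lower`, prunes them as examples arrive, and rebuilds the set only when it is empty. It keeps a multiplicative weight for each feature and level, in the manner of [Littlestone, 1988; Maass and Warmuth, 1998]. The weights are turned into concepts by a fixed set of points. That set comes from the following result, which sharpens [Sosnovec, 2018].

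**Dispersion Theorem** [Ullrich and Vybíral, 2018]. *For $k\ge2$ and $0<\varepsilon<1/2$, some set of at most $2^7\log k\,(1+\log(1/\varepsilon))^2/\varepsilon^2$ points meets every axis-parallel box in $[0,1]^k$ of volume greater than $\varepsilon$.*

For $2\le k\le w$, fix a set $X$ of at most $w$ points, and a number $\ell=\Theta(\log w)$, such that $X$ meets every box of volume greater than $e^{-2\ell}$. When $w$ exceeds an absolute constant, the theorem with $\varepsilon=w^{-1/4}$ gives $\ell=(\ln w)/8$. For smaller $w$, the center of the cube gives $\ell=(\ln2)/2$. Put $K=2+20k/\ell$.

For each feature $i$ and level $0\le v<h$, WBF keeps a number $s(i,v)\in(0,1)$. It can be read as the probability that a climb through tree $i$ stops on reaching $v$. The probability that a climb from the vector $x$ passes $v$ is

$$P_x(i,v)=\prod_{u=x_i}^{v}(1-s(i,u))\qquad(x_i-1\le v<h),$$

where an empty product is 1. Set $P_x(i,h)=0$. Each point $\xi\in X$ defines a concept whose $i$th component is the least $v\ge x_i$ with $P_x(i,v)\le\xi_i$. The set of these concepts is $\mathrm{NET}(x)$, and $x$ is its *anchor*.

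```
WBF()
  lower = (0,...,0); wait-list = {}
  s(i,v) = K/(K+h) for all i, v
  G = NET(lower)
  FOR each example e DO
    IF e is positive THEN lower = max(lower, e)
                     ELSE add e to wait-list
    Delete the members of G that misclassify e
    WHILE G is empty DO REBUILD()

REBUILD()
  Simultaneously, for all i and all lower_i <= v < h:
    s(i,v) = s(i,v) / (1 - P_lower(i,v))^(1/K)
  G = the members of NET(lower) that cover nothing in wait-list
```

Figure 1: Weighted Beam Focusing

Figure 1 presents the algorithm. Its output before the first example is $\{(h,\dots,h)\}$ by convention, so every backtrack requires a rebuild. Since $1-P_x(i,v)\ge s(i,v)$, an update increases a weight $s$ to at most $s^{1-1/K}$. The weights therefore stay in $(0,1)$.

## Width/Backtrack Summary

The table gives the order of $1+B(k,h,w)$ for some representative widths, as $k$ grows. All entries follow from Theorem 1 below and are attained by WBF.

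| Width $w$ | Two-valued features ($h=1$) | Deep trees ($h\ge k^2$) |
|---|---|---|
| $k^c$, for fixed $c\ge1$ | $k$ | $k^2\log h/\log^2k$ |
| $2^{\sqrt k}$ | $\sqrt k\log k$ | $k\log h$ |
| $2^k$ | $1$ | $\log h$ |

More generally, suppose that $w$ is polynomial in $k$ and $h\le k^{1-\delta}$ for a fixed $\delta>0$. Then $B=\Theta(kh)$ for large $k$. This includes $w<k$, because narrowing the beam cannot decrease $B$. On such trees a polynomial beam is, in the worst case, only a constant factor better than keeping `lower` alone.

## Trade-off Theorem

**Theorem 1 (Trade-off Theorem).** *Let $2\le k\le w$ and $h\ge1$, and put $\kappa=k/\log w$. For deterministic learners, with no limit on the number of examples,*

$$1+B(k,h,w)=\begin{cases}\Theta\big(\kappa h\log(2\kappa/h)\big)&\text{if }h\le\kappa,\\ \Theta\big(\kappa^2\log(2h/\kappa)\big)&\text{if }1\le\kappa\le h,\\ \Theta\big(1+\kappa\log(h+1)\big)&\text{if }\kappa\le1.\end{cases}$$

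*The implied constants are absolute.*

The two factors of $\kappa$ have different sources. Far misses can be chosen so that ruining the beam takes only about $\log w$ small generalizations of `lower`. Of the order of $\kappa$ backtracks then fit in one sweep through the features. In turn, the target needs only about $\log w$ features to exclude all the far misses of a whole stage of such sweeps, so the adversary can afford of the order of $\kappa$ stages.

### Pair Notation

Group the features into $m=\lfloor k/2\rfloor\ge k/3$ pairs. A leftover feature is 0 in all examples and targets.

Fix a *base* $b\ge0$ and a *depth* $d\ge1$. A *script* for a pair is a string of $d$ letters, each naming one of its two features. The pair has a *floor*, initially $(b,b)$. Its $j$th *raise* adds $2^{d-j}$ to the floor of the feature named by the $j$th letter. The floor after all $d$ raises is the *endpoint*. The components of the endpoint lie between $b$ and $b+2^d-1$, and their sum is $2b+2^d-1$.

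A pair is *open* if it has had fewer than $d$ raises. If its next raise is the $j$th, the *threshold* of each of its features is that feature's floor plus $2^{d-j}$.

### Lemmas and Observations

**Observation 1.** *The next raise of an open pair brings the named feature to its threshold. On the other feature, the endpoint is strictly below the current threshold, since the later raises total only $2^{d-j}-1$.*

**Lemma 1.** *On a consistent sequence, WBF makes at most*

$$\frac{2k}{\ell}\Big(h\ln(1+K/h)+K\ln(1+h/K)\Big)$$

*rebuilds.*

**Lemma 2.** *Let $k,w\ge2$. There is a distribution on consistent sequences with at most $kh$ negatives under which every learner of width $w$ has at least $\kappa\log(h+1)/36-1/2$ backtracks in expectation.*

**Lemma 3.** *Let $2\le k\le w$. Let $q$ and $d$ be positive integers with $q\le\kappa/800$, $d\le k$ and $q(2^d-1)\le h$. Every learner of width $w$ backtracks at least*

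$$\frac{\kappa qd}{48}\log\frac{\kappa}{400q}$$

*times on some consistent sequence with at most $k^4w$ negatives.*

**Lemma 4.** *Fix $k$ and $w$, and let $h+1\ge(h_1+1)(h_2+1)$ with $h_1,h_2\ge0$. Suppose that, for $j=1,2$, every learner at height $h_j$ can be forced to backtrack $\beta_j$ times using at most $n_j$ negatives. Then every learner at height $h$ can be forced to backtrack $\beta_1+\beta_2$ times using at most $n_1+n_2$ negatives.*

### Proof of Theorem 1

**(1) Upper bounds.** In Lemma 1, $k/\ell=\Theta(\kappa)$ and $K=\Theta(1+\kappa)$. Consider the two terms in parentheses.

- If $h\le\kappa$, the first is $O(h\log(2\kappa/h))$ and the second is at most $h$.
- If $1\le\kappa\le h$, the first is at most $K$ and the second is $O(\kappa\log(2h/\kappa))$.
- If $\kappa\le1$, their sum is $O(\log(h+1))$.

**(2) Lower bounds.** If $\kappa<800$, each expression in the theorem is $O(1+\kappa\log(h+1))$ in its range, and Lemma 2 suffices. Assume from now on that $\kappa\ge800$.

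Suppose that $h<2^k$. Apply Lemma 3 with

$$q=\min(h,\lfloor\kappa/800\rfloor),\qquad d=\lfloor\log(1+h/q)\rfloor.$$

These values satisfy its hypotheses. If $h\le\kappa$, then $h/1600\le q\le h$, and

$$\log\frac{\kappa}{400q}\ge\max\Big(1,\ \log\frac{2\kappa}{h}-10\Big)\ge\frac1{11}\log\frac{2\kappa}{h}.$$

This gives the first case. If $h\ge\kappa$, then $q\ge\kappa/1600$, $d\ge\frac12\log(2h/\kappa)$, and $\log(\kappa/(400q))\ge1$. This gives the second.

Finally, suppose that $h\ge2^k$. At height $2^k-1$, the bound just proved is $\Omega(\kappa^2k)$. Lemma 4 combines $\lfloor\log(h+1)/k\rfloor$ copies of it, for a total of $\Omega(\kappa^2\log(h+1))$. □

For $\kappa\ge800$, the sequences in this proof have at most $k^4w\log(h+1)$ negatives.

### Proof of Lemma 1

Let $C$ be a target for the whole sequence, and let $x$ be the anchor of the most recent net. Define

$$W=\sum_i\sum_{v=x_i}^{h-1}-\ln(1-s(i,v)),\qquad \Phi=\sum_{i:\,C_i<h}-\ln s(i,C_i).$$

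Both are nonnegative, and $\Phi$ never increases. Their initial values satisfy $W_0=kh\ln(1+K/h)$ and $\Phi_0\le k\ln(1+h/K)$. We regard a rebuild as first moving the anchor from $x$ to $x'=$ `lower`, which cannot increase $W$, and then updating the weights.

**(1) Every rebuild makes progress.** We have $x\le x'\le C$. A concept between $x'$ and $C$ is consistent with all the examples so far, and would not have been deleted. So the old net contained no such concept. Hence, with the old weights, $X$ misses the box

$$\prod_i\big(P_x(i,C_i),\ P_x(i,x'_i-1)\big).$$

The volume of this box is at most $e^{-2\ell}$, and it equals

$$\prod_iP_x(i,x'_i-1)\ \cdot\ \prod_i\big(1-P_{x'}(i,C_i)\big).$$

One of the two products is therefore at most $e^{-\ell}$. If the first is, moving the anchor decreases $W$ by at least $\ell$, and we say that the rebuild has type I. Otherwise it has type II, and the update decreases $\Phi$ by at least $\ell/K$. Features with $C_i=h$ contribute a factor of 1 to the second product, so their absence from $\Phi$ does not matter.

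**(2) An update adds at most $\ell/2$ to $W$.** Fix $i$ and $x'_i\le v<h$. Write

$$P_v=P_{x'}(i,v),\qquad f=-\ln s(i,v),\qquad g=-\ln(1-P_v),$$

so that $0<g\le f$. The corresponding term of $W$ is $\varphi(f)$, where $\varphi(u)=-\ln(1-e^{-u})$. The update replaces $f$ by $f'=f-g/K$. Since $|\varphi'(u)|=1/(e^u-1)$ is decreasing, the term grows by at most $(g/K)/(e^{f'}-1)$.

Because $K\ge2$, we have $f'\ge f-g/2\ge f/2$. Also $1-e^{-f/2}\ge(1-e^{-f})/2$. Thus

$$e^{f'}-1=e^{f'}(1-e^{-f'})\ge\tfrac12e^{-g/2}(e^f-1).$$

Moreover $1/(e^f-1)=(P_{v-1}-P_v)/P_v$. The growth of the term is therefore at most

$$\frac2K(P_{v-1}-P_v)\,\psi(P_v),\qquad\text{where }\psi(p)=\frac{-\ln(1-p)}{p\sqrt{1-p}}.$$

The function $\psi$ increases on $(0,1)$, and the intervals $(P_v,P_{v-1})$ are disjoint. Summing over $v$ gives at most

$$\frac2K\int_0^1\psi(p)\,dp=\frac2K\int_0^1\frac{-\ln u}{(1-u)\sqrt u}\,du=\frac2K\sum_{j\ge0}\frac1{(j+1/2)^2}<\frac{10}K.$$

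Summing over the features gives at most $10k/K\le\ell/2$.

**(3) Counting.** At any time, let $T_1$ and $T_2$ be the numbers of rebuilds of the two types. Then $T_2\le K\Phi_0/\ell$ and $T_1\ell\le W_0+(T_1+T_2)\ell/2$. Hence

$$T_1+T_2\le2W_0/\ell+2T_2\le2(W_0+K\Phi_0)/\ell.$$

This is the stated bound. In particular, the WHILE loop always terminates. □

### Proof of Lemma 2

Take base 0 and depth $d=\lfloor\log(h+1)\rfloor$. Give the pairs independent uniform scripts, and let the target consist of their endpoints.

For each pair and each $1\le u<2^d$, present the negative that equals $(u,2^d-u)$ on that pair and 0 elsewhere. There are at most $kh$ of these. The target covers none of them, since each endpoint has sum $2^d-1$. Then perform the $md$ raises in a fixed order, presenting the vector of floors as a positive after each one.

The two thresholds of an open pair are positive and sum to $2^d$, so they form one of the negatives. No consistent concept reaches both.

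Divide the raises into blocks of $\rho=\lceil\log w\rceil+1$. Given the past, a block has $2^\rho\ge2w$ equally likely outcomes. A member of $G$ at the start of the block covers the final floors of at most one outcome. Otherwise it would reach both thresholds at the first raise where two such outcomes differ. So with probability at least $1/2$, no member covers the last positive of the block, and the block contains a backtrack.

The expected number of backtracks is at least $\frac12\lfloor md/\rho\rfloor$. The lemma follows from $m\ge k/3$, $d\ge\frac12\log(h+1)$ and $\rho\le3\log w$. □

### Proof of Lemma 3

**(1) Parameters.** Put

$$a=48q\ln w,\qquad\varepsilon=\frac{400q}{\kappa},\qquad\rho=1+\Big\lfloor\frac{\log w}{\log(1/\varepsilon)}\Big\rfloor,\qquad R=\Big\lfloor\frac{md}{4\rho}\Big\rfloor.$$

Since $m\ge k/3$ and $576\ln2<400$, we have $a\le\varepsilon m/4$. Since $2\le1/\varepsilon\le w$, we also have

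$$w\varepsilon^\rho<1,\qquad\rho\le\frac{2\log w}{\log(1/\varepsilon)}\le\frac{2k}\kappa\le\frac m4.$$

In particular, $R\ge md/(8\rho)$.

**(2) The target.** There are $q$ stages. Stage $t$ uses depth $d$ and base $(t-1)(2^d-1)$. Each pair $c$ receives a uniform script for every stage, and a uniform *retirement stage* $\tau_c\in\{1,\dots,4q\}$. All these choices are independent. The pair is *live* in stage $t$ if $\tau_c\ge t$.

On pair $c$, the target $C$ is the endpoint for stage $\min(\tau_c,q)$. Its components are at most $q(2^d-1)\le h$. No floor in a stage exceeds the base of the next stage, so $C$ always covers the floors of the live pairs.

**(3) The adversary.** Fix a learner. Extend it by setting $G=\emptyset$ on inconsistent sequences, so that the process in Figure 2 is defined for every random outcome. Only live pairs count as open.

For a concept $y$, let $H(y)$ be the set of features of open pairs on which $y$ is at or above the threshold. Let $e(y)$ equal the threshold on each feature of $H(y)$, and 0 elsewhere. Call $y$ *large* if $|H(y)|\ge a$. Say that $y$ *touches* a pair if the pair has a feature in $H(y)$.

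```
FOR t = 1 TO q DO
  Determine the live pairs; IF fewer than m/2 THEN give up
  Start the live pairs at the base and scripts of stage t
  REPEAT R rounds:
    (Squeeze)
      WHILE G has a large member AND this round has no backtrack DO
        Present, as one batch, the negative e(y) for each
        y that is a large member of G at the start of the batch
    (Strike)
      IF this round has no backtrack THEN
        Take the first set of rho open pairs such that no
        member of G touches all of them
        Raise each of these pairs
        Present the live floors (0 elsewhere) as a positive
```

Figure 2: The Adversary

*The squeeze is short.* Suppose that a batch causes no backtrack. Each member $y'$ after the batch lies below a member $y$ from before it, so $H(y')\subseteq H(y)$. If $y$ was large the inclusion is strict, because $y'$ does not cover $e(y)$. The maximum of $|H(y)|$ over $G$ therefore falls from each batch to the next. A round has at most $k$ batches, so the whole process presents at most

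$$qRkw\le k^4w\le w^5$$

negatives.

*The strike is possible.* A stage has at most $\rho R\le md/4$ raises, which close at most $m/4$ pairs. At least $m/4\ge\rho$ pairs thus remain open. At a strike no member is large, so each member touches at most an $\varepsilon$ fraction of the open pairs. It touches every pair of a uniformly random $\rho$-subset with probability at most $\varepsilon^\rho$. Since $w\varepsilon^\rho<1$, the required subset exists.

*On a consistent sequence, every round has a backtrack.* If the round reaches a strike, each member is below both thresholds on one of the chosen pairs. By Observation 1, no member covers the new positive. The next $G$ must contain a concept that does.

**(4) The sequence is consistent with positive probability.** All positives are covered by $C$, so it remains to consider the negatives.

The adversary reads a script letter only when it makes that raise. It learns about $\tau_c$ only by asking, at the start of stage $t$, whether $\tau_c\ge t$. Condition on everything it has read when it presents a negative $e(y)$ in stage $t$. This information determines $e(y)$. For each open pair, $\tau_c$ is now uniform on $\{t,\dots,4q\}$ and the next script letter is uniform. All of these variables remain independent.

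Suppose that pair $c$ has $r_c\in\{0,1,2\}$ features in $H(y)$. With probability at least $r_c/(8q)$, we have $\tau_c=t$ and the next letter names the partner of one of these features. By Observation 1, $C$ is then below the threshold on that feature, and does not cover $e(y)$. Hence the conditional probability that $C$ covers $e(y)$ is at most

$$\prod_c\Big(1-\frac{r_c}{8q}\Big)\le e^{-|H(y)|/(8q)}\le e^{-a/(8q)}=w^{-6}.$$

There are at most $w^5$ negatives, so $C$ covers one of them with probability at most $1/w$.

The adversary gives up only if more than $m/2$ pairs have $\tau_c\le q$. The expected number of such pairs is $m/4$, so by Markov's inequality this has probability at most $1/2$.

Here $w\ge k\ge800$, so $1/w+1/2<1$. For some outcome, all $qR$ rounds are played and the sequence is consistent. Its number of backtracks is at least

$$qR\ge\frac{qmd}{8\rho}\ge\frac{qkd\log(1/\varepsilon)}{48\log w}=\frac{\kappa qd}{48}\log\frac\kappa{400q}.\qquad\square$$

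### Proof of Lemma 4

Let $A$ be a learner at height $h$, and put $D=h_2+1$. Vector operations below are componentwise.

Define a learner $A_1$ at height $h_1$. It passes an example $e$ to $A$ as $De$, and reports each member $y$ as $\min(\lfloor y/D\rfloor,h_1)$. The reported concept covers $e$ exactly when $y$ covers $De$. The reporting map preserves order, so every backtrack of $A_1$ is a backtrack of $A$. Choose a sequence that forces $\beta_1$ backtracks of $A_1$, and let $z$ be a target for it.

Give $A$ this scaled sequence, followed by the positive $Dz$. Now define a learner $A_2$ at height $h_2$. It passes $e$ to $A$ as $Dz+e$, and reports $y$ as $\min(y-Dz,h_2)$. If $z'$ is a target for the examples given to $A_2$, then $Dz+z'$ is a target for everything given to $A$. By Definition 1, the first step of $A_2$ is not a backtrack. Each later backtrack of $A_2$ is a further backtrack of $A$, and $\beta_2$ of these can be forced. The numbers of negatives add. □

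## Randomized Learners and Short Wait-Lists

The adversary of Lemma 3 inspects $G$, and it may present more negatives than $G$ has members. Both are necessary. Without either one, the law becomes linear in $\kappa$.

**Theorem 2.** *Let $k,w\ge2$ and $h\ge1$. One plus the optimal worst-case number of backtracks is $\Theta(1+\kappa\log(h+1))$ in each of these settings:*

1. *The learner is randomized, the sequence is fixed in advance, and backtracks are counted in expectation.*
2. *The learner is deterministic, and the sequence is known to have at most $n$ negatives, where $kh\le n\le w^{1-\delta}/(3k\log(h+1))$ for a fixed $\delta>0$. Here the constant in the upper bound depends on $\delta$.*

The upper bounds adapt the random guessing algorithm of [Maass, 1991] and the $\varepsilon$-net argument of [Haussler and Welzl, 1987].

### Proof of Theorem 2

Lemma 2 gives both lower bounds, after averaging over the learner's coins in the first setting. For the upper bounds, the learner draws $w$ concepts from the current version space $V$. It prunes them as examples arrive, and draws again when none remain. Initially $|V|=(h+1)^k$, and $V$ is never empty.

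(1) Draw the concepts uniformly and independently. The future version spaces are nested and do not depend on the draw. Let $V'$ be the last one of size at least $|V|/\sqrt w$. Call the draw *good* if it meets $V'$, which has probability at least $1-e^{-\sqrt w}>1/2$. After a good draw, the next draw, if any, is from a version space smaller by a factor of at least $\sqrt w$. So there are at most $2\kappa\log(h+1)+1$ good draws, and the expected number of draws is at most twice this.

(2) A version space is determined by `lower` and at most $n$ negatives. The number of possible future version spaces is thus at most $2(h+1)^{k(n+1)}<\exp(w^{1-\delta})$. A uniform draw misses a given subset of $V$ of size at least $w^{-\delta}|V|$ with probability at most $\exp(-w^{1-\delta})$. Some draw therefore meets every possible future version space of that size, and the learner uses the first such draw. Between successive draws, $V$ shrinks by a factor of at least $w^\delta$. There are at most $\kappa\log(h+1)/\delta$ backtracks. □

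Suppose that $h$ is polynomial in $k$, that $w$ is superpolynomial in $k$, and that $\kappa\ge800$. The two theorems then locate the change of law at $w^{1\pm o(1)}$ negative examples. On a logarithmic scale, it occurs where the wait-list becomes as long as the beam is wide.

## Conclusions and Limitations

INBF escapes both fragmentation and backtracking because its upper bound is allowed to cover far misses. Once a deterministic learner must exclude them, the cost is given by Theorem 1 for every width $w\ge k$. It depends on the width and the number of features only through $k/\log w$.

For $w<k$, the lower bound at width $k$ still applies, but this article determines the optimum there only for shallow trees. The lower bounds concern explicit sets of concepts, and do not restrict implicit representations such as a list of negatives. WBF assumes that the point set $X$ is given and uses real arithmetic, and no claim is made that its running time is optimal. Lattice-structured features and noisy examples are not treated.
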